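# Phase-Bounded Broadcast Networks: A Short Proof of Undecidability with Three Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical finite-state processes that sit on the vertices of a graph and broadcast messages to their neighbors. A state is coverable if some process reaches it on some graph. Guillou, Sangnier and Sznajder proved that coverability is undecidable for $k$-phase-bounded protocols when $k\ge 6$, and on lines when $k\ge 4$. We give a short proof that works for every $k\ge 3$, on lines, trees and arbitrary graphs at once. We also shorten the proofs of their positive results: on trees and graphs the problem is ExpSpace-complete for $k=1$ and decidable for $k=2$, and on lines it is in P for these two values. Undecidability therefore begins at exactly three phases.

## 1 Introduction

*Safety in networks of unknown shape.* Parameterized verification asks whether a protocol is correct however many processes run it, a question studied for rendez-vous communication by German and Sistla [5]. In the model of Delzanno, Sangnier and Zavattaro [4], the processes form a graph, and a broadcast reaches the neighbors of its sender. It is undecidable whether an error state can be reached on some graph, but decidable if the length of simple paths is bounded [4]. See [1] for the complexity of the latter case.

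*Limiting alternation.* Guillou, Sangnier and Sznajder [6] restrict the protocol instead of the graph: each process goes through at most $k$ phases of broadcasting or receiving. They prove undecidability for $k\ge6$ on trees and graphs and for $k\ge4$ on lines, and decidability for $k\le2$. Their reduction starts by electing a line inside the graph. It then simulates a two-counter machine with a head, counter processes and a tail, and a handshake ensures that exactly one process executes each counter update. The verification takes eighteen lemmas [6, Appendix C]. We know of no other proof, and of no work settling the remaining values of $k$. The recent results of Delpy, Muscholl and Sutre [3] concern rendez-vous communication and a different notion of phase.

*Contributions.* Section 4 proves undecidability for all $k\ge3$. Each process broadcasts one row of a tiling and then relays a single acknowledgement. No line is elected, because the route of the acknowledgement supplies one afterwards. No instruction travels through the network either, so soundness reduces to one lemma about two neighbors. This section assumes only the undecidability of the halting problem.

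Sections 5 to 7, which are independent of Section 4, reprove the other results of [6]. A single lemma on replaying executions replaces the separate unfolding, pruning and reordering arguments of that paper, and a single fixed point treats both trees and lines.

*Borrowed ideas.* From [6] we take the use of receptions to detect wrong guesses, the modular labels that distinguish neighbors, and the final relayed message. Keeping asynchronous automata in step with modular clocks is due to Nakamura [8] and Nehaniv [9]. Encoding computations by tilings is classical [2, 11]. For $k\le2$ we simplify the proofs but keep the strategy of [6]: stars and vector addition systems for one phase, and for two phases the order of first broadcasts, the height bound and the lines of five vertices.

## 2 Preliminaries

### 2.1 Broadcast networks

A *protocol* $P=(Q,\Sigma,q_{in},\Delta)$ has a finite set of states $Q$, a finite set of messages $\Sigma$, an initial state $q_{in}$ and a set of transitions $\Delta$. Each transition is labelled by a broadcast $!!m$, a reception $?m$ (with $m\in\Sigma$), or the internal action $\tau$.

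A *topology* is a finite undirected graph without loops, taken up to isomorphism. Its vertices are called *processes*. We write $\mathsf{Lines}\subseteq\mathsf{Trees}\subseteq\mathsf{Graphs}$ for the families of paths, of trees and of all topologies. A *star* is a rooted tree of height at most one. Its root is the *center*, and its other vertices are the *leaves*.

A *configuration* assigns a state to each process. It is *initial* if all these states are $q_{in}$. In one step, some process takes an internal or a broadcast transition. If it broadcasts $m$, all its neighbors *hear* $m$. A neighbor whose state has a transition labelled $?m$ must take one such transition, and we say that it *receives* $m$. Any other neighbor *ignores* $m$ and keeps its state. Nothing else changes. In particular, a broadcast is never blocked.

### 2.2 Coverability

A state $q_f$ is *coverable* with a topology $\Gamma$ if some execution from the initial configuration on $\Gamma$ brings a process to $q_f$. For a family $\mathcal S$ of topologies, we study the following problem.

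> **Cover[$\mathcal S$]**
> **Input:** A protocol $P$ and a state $q_f$.
> **Question:** Is $q_f$ coverable with some $\Gamma\in\mathcal S$?

For $k\le 2$ we use the same two external results as [6]. A *VASS* is a finite automaton with counters over $\mathbb N$, initially zero. Each transition is labelled $x^+$ or $x^-$, and increments or decrements the counter $x$. A transition with no effect can be modelled by incrementing a spare counter.

**Theorem 2.1** ([7, 10]). *Deciding whether a VASS can reach a given control state is ExpSpace-complete.*

**Theorem 2.2** ([4, Theorem 5]). *Given $K\ge1$, $P$ and $q_f$, one can decide whether $q_f$ is coverable with a topology whose simple paths all have length at most $K$.*

## 3 Protocols with Boundedly Many Phases

**Definition 3.1** ([6]). A protocol is *$k$-phase-bounded* if $Q$ can be split into possibly empty classes $Q_0,Q_1^b,Q_1^r,\dots,Q_k^b,Q_k^r$, with $q_{in}\in Q_0$, so that the following holds, where $Q_0^b=Q_0^r=Q_0$:

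- each internal transition stays in its class;
- each broadcast goes from $Q_{i-1}^r\cup Q_i^b$ to $Q_i^b$, for some $1\le i\le k$;
- each reception goes from $Q_{i-1}^b\cup Q_i^r$ to $Q_i^r$, for some $1\le i\le k$, or from $Q_k^b$ to $Q_k^r$.

For $k\ge1$, a process in $Q_k^r$ stays there and cannot broadcast. This gives two properties.

- **(P1)** If $k=1$, no process broadcasts after it has received.
- **(P2)** If $k\in\{1,2\}$, no process receives between two of its own broadcasts.

The table lists what we prove. The first two columns are as in [6], and the last improves the bounds $k\ge4$ and $k\ge6$ obtained there.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Cover[Lines] | in P (Thm. 7.3) | in P (Thm. 7.3) | undecidable (Thm. 4.5) |
| Cover[Trees], Cover[Graphs] | ExpSpace-complete (Thm. 6.2) | decidable (Thm. 7.2) | undecidable (Thm. 4.5) |

## 4 Undecidability with Three Phases

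We reduce from a tiling problem. In its first phase, a process guesses a row and broadcasts it tile by tile. Each tile carries a time stamp modulo 5, and a process that hears an unsuitable stamp or tile is stuck forever. In the second phase the process receives an acknowledgement, and in the third it passes it on. We shall see that an acknowledgement can cross an edge only if the two rows fit together, whatever the rest of the network does.

### 4.1 A tiling problem

An instance consists of a finite set $T$ of *tiles*, a start symbol $\sharp\notin T$, relations $H\subseteq(T\cup\{\sharp\})\times T$ and $V\subseteq T\times T$, and sets $I,F\subseteq T$.

A *row* is a nonempty word $t_1\cdots t_m$ such that $(\sharp,t_1),(t_1,t_2),\dots,(t_{m-1},t_m)\in H$. A row $t'_1\cdots t'_{m'}$ *follows* it if $m'=m$ and $(t_j,t'_j)\in V$ for all $j$. A *solution* is a sequence of rows $r_0,\dots,r_n$, with $n\ge1$, in which each row follows the previous one, $r_0$ ends with a tile of $I$, and $r_n$ ends with a tile of $F$.

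**Lemma 4.1.** *It is undecidable whether an instance has a solution.*

*Proof.* Let $M$ be a Turing machine started on a blank one-way tape. Write a configuration on finitely many cells as a word, with the state attached to the scanned cell and a fresh end marker $\lhd$ appended. Read two words of equal length as one word of pairs of letters. The following three languages are regular:

1. the pairs $(w,w)$ where $w$ is an initial configuration, on any number of cells;
2. the pairs $(w,w')$ where $M$ moves from $w$ to $w'$ in one step, which changes at most two adjacent letters;
3. the pairs $(w,w)$ where $w$ is a halting configuration.

Take disjoint finite automata for them, in which every transition reads one pair of letters and lies on an accepting path. The tiles are the transitions. The relation $H$ links $\sharp$ to the transitions leaving an initial state, and each transition to those leaving its target. The relation $V$ links a transition reading $(x,y)$ to all those reading a pair $(y,z)$. The sets $I$ and $F$ consist of the transitions reading $(\lhd,\lhd)$ in the first and third automaton respectively.

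A halting computation uses finitely many cells, so it yields a solution. Conversely, take a solution. The marker $\lhd$ is only ever paired with itself, so $I$ and $V$ force the last tile of every row to read $(\lhd,\lhd)$. This pair occurs only at the end of accepted words, so every row is an accepting path. By $V$, the rows spell pairs $(w_0,w_1),(w_1,w_2),\dots,(w_n,w_{n+1})$. Here $w_0$ is initial, $w_{n+1}$ is halting, and each $w_{i+1}$ is $w_i$ or a successor of $w_i$. Hence $M$ halts. ∎

### 4.2 Broadcasting a row

Fix an instance. Below, $c$ and $d$ range over $\mathbb Z/5\mathbb Z$, $s$ over $T\cup\{\sharp\}$, and $t$ over $T$.

The protocol $P$ has *tile messages* $(d,t)$ and *acknowledgements* $\mathsf{ok}_c$. Its *live* states are $q_{in}$, the pairs $[c,s]$, and the states $\mathsf{rdy}_c$. We say that

$$[c,s]\ \text{ tolerates }\ (d,t)\qquad\text{if}\quad d=c+2,\quad\text{or}\quad d=c+1\text{ and }(s,t)\in V.$$

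The states $q_{in}$ and $\mathsf{rdy}_c$ tolerate nothing. The transitions are:

$$
\begin{array}{lll}
\text{(start)} & q_{in}\xrightarrow{\ \tau\ }[c,\sharp] &\\[2pt]
\text{(tile)} & [c,s]\xrightarrow{\ !!(c+3,\,t)\ }[c+3,t] & \text{if }(s,t)\in H\\[2pt]
\text{(fail)} & q\xrightarrow{\ ?(d,t)\ }\bot & \text{if } q \text{ is live and does not tolerate }(d,t)\\[2pt]
\text{(first)} & [c,t]\xrightarrow{\ !!\mathsf{ok}_{c+1}\ }\bot & \text{if }t\in I\\[2pt]
\text{(relay)} & [c,t]\xrightarrow{\ ?\mathsf{ok}_c\ }\mathsf{rdy}_c\xrightarrow{\ !!\mathsf{ok}_{c+1}\ }\bot &\\[2pt]
\text{(last)} & [c,t]\xrightarrow{\ ?\mathsf{ok}_c\ }q_f & \text{if }t\in F.
\end{array}
$$

Each transition into $\bot$ has its own copy of that state. No transition leaves $q_f$ or a copy of $\bot$.

**Lemma 4.2.** *The protocol $P$ is $k$-phase-bounded for every $k\ge3$.*

*Proof.* Put $q_{in}$ and the $[c,\sharp]$ in $Q_0$, the $[c,t]$ in $Q_1^b$, and $q_f$ and the $\mathsf{rdy}_c$ in $Q_2^r$. The copies of $\bot$ go in $Q_1^b$ for (first) and in $Q_3^b$ for (relay). For (fail), they go in $Q_1^r$ if the source is in $Q_0$, and in $Q_2^r$ otherwise. All other classes are empty. ∎

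**Lemma 4.3.** *If the instance has a solution, then $q_f$ is coverable with a line.*

*Proof.* Let the rows be $r_i=t_{i,1}\cdots t_{i,m}$ for $0\le i\le n$, and put $t_{i,0}=\sharp$. On the line $v_0,\dots,v_n$, each $v_i$ first moves to $[i,\sharp]$. Then come rounds $j=1,\dots,m$. In round $j$ the processes $v_0,\dots,v_n$ act in this order, and $v_i$ broadcasts $(d,t_{i,j})$ with $d=i+3j$. At that moment $v_{i-1}$, if it exists, is in $[d-1,t_{i-1,j}]$, and $v_{i+1}$, if it exists, is in $[d-2,t_{i+1,j-1}]$. Both tolerate the message, so both ignore it.

After round $m$, each $v_i$ is in $[i+3m,t_{i,m}]$. Now $v_0$ takes (first), the processes $v_1,\dots,v_{n-1}$ take (relay) in turn, and $v_n$ takes (last). ∎

### 4.3 From an execution to a tiling

Consider any execution from an initial configuration, on any topology. Let $\mathrm{row}(v)$ be the word of tiles that $v$ broadcasts. By (start) and (tile), it is a row unless it is empty. Whenever $v$ is in $[c,s]$, the symbol $s$ is the last tile it has broadcast, or $\sharp$ if there is none.

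**Lemma 4.4.** *If $v$ receives an acknowledgement from $u$, then $\mathrm{row}(u)$ and $\mathrm{row}(v)$ are rows, and $\mathrm{row}(v)$ follows $\mathrm{row}(u)$.*

*Proof.* List the tile broadcasts of $u$ and $v$ in the order in which they occur. The list is nonempty, because $v$ receives the acknowledgement in a state $[c,t]$ with $t\in T$. All these broadcasts precede the acknowledgement, since neither process can send a tile after it. Until the acknowledgement, both processes are in live states, so neither takes (fail). Hence *each broadcast in the list is tolerated by the other process*.

The *stamp* of a process is the first component of the last state $[\cdot,\cdot]$ that it has visited. Let $\delta$ be the stamp of $v$ minus the stamp of $u$, modulo 5. Since the first broadcast of the list is tolerated, $\delta$ is defined just before it. From then on, only broadcasts of the list change $\delta$. By the definition of tolerance:

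- a broadcast of $v$ adds 3 to $\delta$ and results in $\delta\in\{1,2\}$;
- a broadcast of $u$ subtracts 3 from $\delta$ and results in $\delta\in\{-1,-2\}=\{4,3\}$.

So $\delta=1$ can only result from a broadcast of $v$ made when $\delta=3$. Likewise, $\delta=3$ can only result from a broadcast of $u$ made when $\delta=1$. At the end of the list $\delta=1$, because $\mathsf{ok}_c$ is sent with stamp $c-1$ and received with stamp $c$. Read backwards, the senders are therefore $v,u,v,u,\dots$, and every broadcast of $v$ results in $\delta=1$.

Thus, whenever $v$ broadcasts $(d,t)$, the process $u$ is in a state $[d-1,s]$, and tolerance gives $(s,t)\in V$. In particular $s\ne\sharp$, so $u$ has already broadcast a tile. The sequence of senders is therefore $(uv)^m$ for some $m\ge1$, and for every $j$ the $j$-th tiles of $u$ and $v$ form a pair of $V$. ∎

**Theorem 4.5.** *Let $k\ge3$, and let $\mathcal S$ be a family of topologies containing all lines. Then Cover[$\mathcal S$] is undecidable for $k$-phase-bounded protocols. In particular, this holds for Lines, Trees and Graphs.*

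*Proof.* By Lemmas 4.1 to 4.3, it remains to show that the instance has a solution whenever $q_f$ is coverable with some topology. A process enters $q_f$ by receiving an acknowledgement. The sender of an acknowledgement either uses (first), or has itself received one at an earlier step. Going back in time, we obtain processes $v_0,\dots,v_n$ with $n\ge1$, such that $v_0$ takes (first), $v_n$ takes (last), and each $v_i$ with $i\ge1$ receives an acknowledgement from $v_{i-1}$. Then $\mathrm{row}(v_0)$ ends in $I$ and $\mathrm{row}(v_n)$ ends in $F$. By Lemma 4.4, $\mathrm{row}(v_0),\dots,\mathrm{row}(v_n)$ is a solution. ∎

## 5 Replaying an Execution

The positive results rest on copying parts of an execution to another topology. Fix an execution of an arbitrary protocol from the initial configuration on $\Gamma$. Number its steps $1,\dots,n$, and let $L_i(v)$ be the state of $v$ after $i$ steps.

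A *replay* is a topology $\Gamma'$ in which each vertex $x$ is given an *original* $\lambda(x)$ in $\Gamma$ and an interval of steps $[a_x,b_x]$, which is empty if $b_x=a_x-1$. We call $x$ a *copy* of $\lambda(x)$, and say that it is *active* at the steps of its interval. We require the following for every $x$.

- **(R1)** $\lambda$ maps the neighbors of $x$ injectively to neighbors of $\lambda(x)$.
- **(R2)** If $x$ is active at a step where $\lambda(x)$ receives, then some neighbor of $x$ is a copy of the sender and is active at that step.
- **(R3)** No neighbor $y$ of $x$ is active at a step before $a_x$ where $\lambda(y)$ broadcasts.

**Lemma 5.1.** *Start each vertex $x$ of a replay in $L_{a_x-1}(\lambda(x))$. There is an execution on $\Gamma'$, made of $n$ possibly empty rounds, such that in round $i$ each vertex $x$*

- *takes no transition if $i<a_x$;*
- *does exactly what $\lambda(x)$ does at step $i$ if $a_x\le i\le b_x$;*
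- *takes at most a reception if $i>b_x$.*

*Proof.* We build the rounds in order. Let $v$ be the process acting at step $i$. By induction, each vertex active at step $i$ begins round $i$ in the state its original has before step $i$. Let the active copies of $v$ take the transition of $v$, one after another.

If this transition is a broadcast, (R1) shows that no copy of $v$ hears it. It also shows that any other vertex $x$ hears it at most once, and only if $\lambda(x)$ does. Suppose $x$ is active. If $\lambda(x)$ receives the message, then $x$ hears it by (R2) and can take the same transition. If $\lambda(x)$ does not, then $x$ either does not hear it or ignores it. A vertex with $i<a_x$ hears nothing, by (R3). A vertex with $i>b_x$ may react in any legal way. ∎

As a first application we recover [6, Theorem 2.4].

**Corollary 5.2.** *A state that is coverable with some topology is coverable with a tree.*

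*Proof.* The root is a copy of the covering process, active on $[1,n]$. Given a vertex $x$, consider each neighbor $u$ of $\lambda(x)$ that broadcasts during $[1,b_x]$ and is not the original of the parent of $x$. Give $x$ a child that is a copy of $u$, active from step 1 to the last such broadcast. Below the root, $b_x$ strictly decreases along each branch, so the tree is finite. It satisfies (R1) by construction and (R3) vacuously. It satisfies (R2) because a parent is active whenever its child is, and the children supply all other messages. Apply Lemma 5.1. ∎

## 6 Cover with One Phase

We cut an execution at the last broadcast of the covering process. The first part needs few processes, and the second is a run of a VASS.

**Lemma 6.1.** *In a 1-phase-bounded protocol, $q_f$ is coverable with some topology if and only if there are $p\in Q$ and $G\subseteq Q$ such that:*

- **(A)** *on the star with $|G|$ leaves, an execution without receptions leads from the initial configuration to one with the center in $p$ and one leaf in each state of $G$;*
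- **(B)** *in some star whose center starts in $p$ and whose leaves start in states of $G$, the center can reach $q_f$ without broadcasting.*

*Proof.* Suppose $L_n(r)=q_f$. Let $\theta$ be the step of the last broadcast of $r$, or $0$ if there is none. Let $U$ be the set of neighbors of $r$ that broadcast after $\theta$. Put $p=L_\theta(r)$ and $G=\{L_\theta(u)\mid u\in U\}$. By (P1), $r$ receives nothing up to step $\theta$, and no $u\in U$ receives before its last broadcast. The following two stars, each centered at a copy of $r$, are therefore replays.

- Take as leaves a copy of one $u\in U$ with $L_\theta(u)=q$ for each $q\in G$, and make all vertices active on $[1,\theta]$. The first $\theta$ rounds give (A).
- Take as leaves a copy of each $u\in U$, active from $\theta+1$ to its last broadcast, and make the center active on $[\theta+1,n]$. This gives (B).

Conversely, assume (A) and (B). In the execution of (A), replace the leaf ending in $q$ by as many clones as (B) has leaves starting in $q$. All the clones of a leaf perform each of its steps in succession. The center ignored each message of that leaf, so it ignores the repetitions. The clones ignore the messages of the center, as the leaf did. We reach the starting configuration of (B), and from there $q_f$. ∎

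**Theorem 6.2.** *Cover[Graphs] and Cover[Trees] are ExpSpace-complete on 1-phase-bounded protocols.*

*Proof.* The two problems coincide by Corollary 5.2. For the upper bound, try all pairs $(p,G)$. Condition (A) is a reachability question among at most $|Q|^{|Q|+1}$ configurations.

In (B) the leaves hear nothing, so we only need to count the leaves in each state. We build a VASS with one counter per state, which keeps the state of the center in its control. It first increments the counters of $G$ at will, and then enters $p$. An internal transition of the center only changes the control. For an internal or broadcast transition of a leaf from $q$ to $q'$, the VASS decrements $q$, increments $q'$, and applies the reaction of the center, if any. This VASS has polynomial size and reaches $q_f$ exactly when (B) holds, so Theorem 2.1 applies.

For the lower bound, take a VASS with control states $S$, initial state $s_{in}$ and target $s_f$. We may assume that no transition enters $s_{in}$. The protocol has initial state $s_{in}$, the labels of the VASS as messages, and these transitions:

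- $s_{in}\xrightarrow{!!x^+}x\xrightarrow{!!x^-}\mathsf{done}$ for each counter $x$;
- $s\xrightarrow{?a}s'$ for each transition $(s,a,s')$ of the VASS;
- $s\xrightarrow{?a}\mathsf{err}$ for each $s\in S$ and each message $a$.

It is 1-phase-bounded, with $Q_0=\{s_{in}\}$, the counters and $\mathsf{done}$ in $Q_1^b$, and all other states in $Q_1^r$.

The center of a star with one leaf per increment can simulate any run of the VASS, the value of $x$ being the number of leaves in state $x$. Conversely, a process that reaches $s_f$ has stayed in $S$. It has therefore received every message sent so far by its neighbors, along a path of the VASS. Each neighbor sends $x^-$ at most once, and only after $x^+$. So no counter becomes negative on this path, and the path is a run. ∎

## 7 Cover with Two Phases

In this section $P$ is $k$-phase-bounded with $k\in\{1,2\}$, and we use only (P2). To treat lines and trees together, fix a degree bound $D\in\{2,\infty\}$.

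### 7.1 Reduction to height two

Until its first broadcast, a process has no effect on its neighbors. The state from which it makes that broadcast can therefore be prepared in advance.

For $Y\subseteq Q$, consider the stars with fewer than $D$ leaves (possibly none), whose center starts in $q_{in}$ and whose leaves start in states of $Y$. Let $\Phi(Y)$ be the set of states that the center of such a star can reach without broadcasting. Put $X_0=\emptyset$ and $X_{i+1}=\Phi(X_i)$. Since $\Phi$ is monotone, these sets increase, and $X=X_{|Q|}$ satisfies $\Phi(X)=X$.

A *seed* is a configuration on a rooted tree of height at most 2 and maximum degree at most $D$, in which the vertices of depth 2 are in states of $X$ and all others are in $q_{in}$.

**Lemma 7.1.** *The following are equivalent:*

1. *$q_f$ is coverable with a topology of maximum degree at most $D$;*
2. *the root of some seed can reach $q_f$;*
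3. *$q_f$ is coverable with a tree of maximum degree at most $D$ and height at most $|Q|+1$.*

*Proof.* (1 ⇒ 2). Fix an execution with $L_n(r)=q_f$ on such a topology. Let $f(v)$ be the step of the first broadcast of $v$, or $\infty$ if there is none. For neighbors $w,u$ with $f(w)<f(u)<\infty$, the *feeder* $(w,u)$ is a copy of $w$ that is active from $f(w)$ to the last broadcast of $w$ before $f(u)$. We always attach it as a leaf to a copy of $u$. It satisfies (R2), because $w$ receives nothing in this interval by (P2). It satisfies (R3), because $f(w)<f(u)$. It supplies the copy of $u$ with every message that $w$ sends before $f(u)$.

We claim that the starting state $L_{f(w)-1}(w)$ of every feeder $(w,u)$ lies in $X$, and argue by induction on $f(w)$. Take a copy of $w$ active on $[1,f(w)-1]$, and attach all the feeders $(z,w)$ to it. This star is a replay. It has fewer than $D$ leaves, since $z\ne u$, and they start in $X$ by induction. By Lemma 5.1 its center reaches $L_{f(w)-1}(w)$ without broadcasting. This state therefore lies in $\Phi(X)=X$.

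Now take as root a copy of $r$, active on $[1,n]$. For each neighbor $u$ of $r$ that broadcasts, give the root a child that is a copy of $u$, active from step 1 to the last broadcast of $u$. Attach to this child all the feeders $(w,u)$ with $w\ne r$. By (P2), every reception of $u$ in its interval occurs before $f(u)$, so the message is supplied by the root or by a feeder. The children supply all the messages of the root. The tree is thus a replay. Its starting configuration is a seed by the claim and (R1), and its root reaches $q_f$ by Lemma 5.1.

(2 ⇒ 3). Say that a rooted tree *prepares* $q$ if, from the initial configuration, its root can reach $q$ without broadcasting. Consider an execution in which some leaves start in states that can be prepared, and all other vertices start in $q_{in}$. Identify each of these leaves with the root of a fresh tree preparing its state, and run the preparations one after another. The roots do not broadcast, so nothing outside these trees is affected. Then run the given execution, during which the added vertices only listen. This *grafting* yields an execution from an initial configuration.

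Grafting onto the stars that define $\Phi$ shows, by induction on $i$, that each state of $X_i$ is prepared by a tree of height less than $i$ in which every vertex has fewer than $D$ children. Grafting these trees onto the vertices of depth 2 of the seed gives (3).

(3 ⇒ 1) is immediate. ∎

### 7.2 Consequences for graphs and lines

**Theorem 7.2.** *Cover[Graphs] and Cover[Trees] are decidable on 2-phase-bounded protocols.*

*Proof.* Take $D=\infty$. By Lemma 7.1, both problems amount to coverability with a topology whose simple paths have length at most $2|Q|+2$. Apply Theorem 2.2. ∎

**Theorem 7.3.** *On 1-phase-bounded and on 2-phase-bounded protocols, Cover[Lines] is in P.*

*Proof.* Take $D=2$. The trees of maximum degree at most 2 are the lines, so it suffices to test condition 2 of Lemma 7.1. The stars defining $\Phi$ have at most two vertices. Each of the $|Q|$ iterations that compute $X$ is therefore a search among $O(|Q|^2)$ configurations. A seed has at most five vertices, so condition 2 is a search among $O(|Q|^5)$ configurations. ∎
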